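\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries When does a deep neural network estimate learned by gradient descent without regularization need truncation?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Drews and Kohler (2023) proved that an over-parametrized deep neural network learned by gradient descent without a penalty is universally consistent once its output is truncated. We ask what is true of the network itself. In dimension $d\ge2$ it is universally consistent (in probability, for bounded predictors) if and only if its number of weights tends to infinity and is at most of the order of the sample size $n$. So the truncation can be dropped exactly when the network is not over-parametrized. For the sizes used by Drews and Kohler, the $L_2$ error of the network can exceed a power of $n$ even if the response is an independent random sign. We also determine the smallest network which attains the minimax rate $n^{-2p/(2p+d)}$ for $(p,C)$-smooth regression functions. For $1/2\le p<(d+1)/2$ it has of order $n^{(d+1)/(2p+d)}$ weights, needs no truncation and loses no logarithmic factor. For $p<1/2$ the minimax rate is impossible without over-parametrization.

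\medskip
\noindent\textit{AMS classification:} Primary 62G08; secondary 62G20.

\medskip
\noindent\textit{Key words and phrases:} gradient descent, neural networks, over-parametrization, rate of convergence, truncation, universal consistency.

\section{Introduction}

\subsection{Deep learning without regularization}
Deep neural networks are often fitted by gradient descent with far more weights than observations and with no penalty term. A statistical justification was given by Drews and Kohler (2023). They add up $K_n$ small deep networks, where $K_n$ is a large power of the sample size $n$, and train all weights on the plain empirical $L_2$ risk. Their estimate is universally consistent for bounded predictors and converges at a polynomial rate under smoothness assumptions.

One explicit safeguard remains in this construction: after training, the output is truncated at a level of order $\log n$. This step looks like a convenience for the proof, and it is rarely used in applications. In this article we study whether it can be removed as well, and what the over-parametrization contributes if it is.

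\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with values in $\R^d\times\R$ and $\EXP Y^2<\infty$. An estimate $f_n$ of the regression function $m(x)=\EXP\{Y|X=x\}$, computed from the first $n$ observations, is judged by its $L_2$ error
\[
\|f_n-m\|_P^2=\int|f_n(x)-m(x)|^2\,\PROB_X(dx).
\]
We call $f_n$ \emph{universally consistent} if this error tends to zero in probability whenever $X$ is bounded and $\EXP Y^2<\infty$. Rates of convergence refer to the following classes.

\begin{definition}
Let $C>0$ and $p=q+s$ with $q\in\N_0$, $0<s\le1$. The class $\mathcal H(p,C)$ consists of the functions on $\R^d$ whose partial derivatives of orders $0,\dots,q$ are bounded by $C$, and whose partial derivatives of order $q$ are H\"older continuous with exponent $s$ and constant $C$. The class $\mathcal P(p,C)$ consists of the distributions of $(X,Y)$ with $X\in[0,1]^d$, $m\in\mathcal H(p,C)$ and $\EXP\{|Y-m(X)|^8\,|\,X\}\le C$.
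\end{definition}

The distribution of $X$ on the cube is arbitrary. No estimate converges faster than $n^{-2p/(2p+d)}$ uniformly over $\mathcal P(p,C)$ (Stone (1982)).

\subsection{Main results}
We keep the topology, the initialization and the training rule of Drews and Kohler (2023), and let $f_n$ be the trained network without truncation. Its number of weights is a constant multiple of $K_n$.

Theorem \ref{th1} shows for $d\ge2$ that $f_n$ is universally consistent if and only if
\[
K_n\to\infty\qquad\text{and}\qquad K_n=O(n).
\]
There is no logarithmic gap: $K_n=1000\,n$ gives a universally consistent network, and $K_n=\lceil n\log\log n\rceil$ does not. Theorem \ref{th2} shows that for the sizes in Drews and Kohler (2023) the error can be polynomially large even if $m=0$ and $|Y|=1$.

Theorems \ref{th3} and \ref{th4} show for $1/2\le p<(d+1)/2$ that the smallest order of $K_n$ which gives the minimax rate is
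\[
n^{\frac{d+1}{2p+d}}.
\]
The lower bound holds for all $p>0$, with or without truncation, and it exceeds $n$ exactly if $p<1/2$. Hence $p=1/2$ is the smallest smoothness at which the network itself can be both universally consistent and rate optimal.

Three observations drive the proofs. Averaging over a uniformly distributed bias makes a neuron almost linear, so a fixed proportion of the random subnetworks can be used for approximation (Lemma \ref{le3}). The regularity of the subnetworks in $x$ removes the usual logarithm from the comparison of empirical and population norms (Lemma \ref{le4}). Finally, interpolation with the limiting kernel of the network amplifies data on two close parallel lines by an arbitrarily large factor (Lemma \ref{le7}).

\subsection{Discussion of related results}
Consistency and rates for this topology were first obtained with a penalty, by Drews and Kohler (2022) and Kohler and Krzy\.zak (2022). Drews and Kohler (2023) removed the penalty and proved the rate $n^{-1/(1+d)+\eta}$ for $1/2\le p\le1$ with $K_n=n^{6d+r+2}$, where $r$ is the width of a subnetwork. Kohler (2025) and Kohler and Krzy\.zak (2025) reached $n^{-2p/(2p+d)+\eta}$ for higher smoothness. Kohler, Krzy\.zak and Molinero R\"omer (2026) reduced the loss to a power of $\log n$ for randomly pruned networks. In all these results the output is truncated and the number of weights is a high power of $n$.

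Kohler and Krzy\.zak (2021) showed that networks which nearly minimize the empirical risk can fail to generalize. The failure studied here is different, since the same network becomes consistent when it is truncated. That linear least squares estimates need truncation in a distribution-free theory is well known; see Chapters 10 and 11 of Gy\"orfi et al.\ (2002) and Mourtada, Va\v skevi\v cius and Zhivotovskiy (2021). Theorem \ref{th2} uses the mechanism familiar from that setting, extrapolation from two close design points. The necessity proof in Theorem \ref{th1} follows the uniform boundedness idea of Stone (1977).

For normalized networks in the neural tangent kernel regime of Jacot, Gabriel and Hongler (2018), bounds without truncation were proved by Nguyen and M\"ucke (2024) and Zhou et al.\ (2026). They assume source conditions formulated through the kernel. Under such conditions Rudi and Rosasco (2017) showed that ridge regression can be optimal with fewer than $n$ random features. Mourtada and Rosasco (2022) proved bounds without logarithms for ridge regression with a penalty of order at least $1/n$, which is the linear counterpart of $K_n=O(n)$. Their exchangeability argument uses the explicit form of the estimate, which is not available when the inner weights are trained. Our approximation result uses a ridgelet representation (cf.\ Murata (1996)). The connection between threshold units and Sobolev smoothness $(d+1)/2$ appears in Bach (2017).

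\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|x\|_1=\sum_j|x^{(j)}|$, and $\be$ for the first unit vector. The inner product of $L_2(\PROB_X)$ is $\langle\cdot,\cdot\rangle_P$. Its empirical version is $\langle f,g\rangle_n=\frac1n\sum_if(X_i)g(X_i)$, with norm $\|\cdot\|_n$, and we also apply it to vectors such as $Y=(Y_1,\dots,Y_n)$. For a random variable, $\|Z\|_{L_q}=(\EXP|Z|^q)^{1/q}$. Truncation is denoted by $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. Positive constants $c,c'$ do not depend on $n$ and may change from line to line.

\subsection{Outline}
Section \ref{se2} describes the estimate, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{Definition of the estimate}\label{se2}
Fix $L\ge2$, $r\ge1$ and $\tau>0$, and let $\sigma(z)=1/(1+e^{-z})$. A subnetwork with weights $v=(v_{i,j}^{(l)})$ computes $\phi(v,x)=s_1^{(L)}$, where
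\[
s_i^{(1)}=\sigma\Big(\sum_{j=1}^dv_{i,j}^{(0)}x^{(j)}+v_{i,0}^{(0)}\Big),\qquad
s_i^{(l+1)}=\sigma\Big(\sum_{j=1}^rv_{i,j}^{(l)}s_j^{(l)}+v_{i,0}^{(l)}\Big)\quad(1\le l<L).
\]
The network with weights $\bw=(u,\bv)$, $\bv=(v_1,\dots,v_{K_n})$, is
\[
f_\bw(x)=\sum_{k=1}^{K_n}u_k\,\phi(v_k,x).
\]
We start from $u^{(0)}=0$. The components of $\bv^{(0)}$ are independent of each other and of the data. They are uniform on $[-A,A]$ in level $l=0$ and uniform on $[-B,B]$ in the other levels, where
\[
A=8d(\log n)^2n^\tau,\qquad B=20d(\log n)^2 .
\]
With $F_n(\bw)=\|f_\bw-Y\|_n^2$ we compute
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda\,\nabla F_n(\bw^{(t)})\quad(t=0,\dots,t_n-1),\qquad\lambda=1/t_n .
\]
Throughout, $t_n$ is any integer with
\begin{equation}\label{steps}
t_n\ge K_n(\log n)^{4L}.
\end{equation}
The untruncated and the truncated estimate are
\[
f_n=f_{\bw^{(t_n)}}\qquad\text{and}\qquad m_n=T_{\beta_n}f_n,\quad\beta_n=c_1\log n\quad(c_1>0).
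\]
Drews and Kohler (2023) study $m_n$ with $\tau=1/(1+d)$, $r\ge2d$ and $t_n\ge K_n^{3/2}(\log n)^{6L+2}$. These choices are covered by the present setting.

\section{Main results}\label{se3}

\subsection{Universal consistency}

\begin{theorem}\label{th1}
Let $d\ge2$ and $0<\tau<1/d$. Then $f_n$ is universally consistent if and only if
\begin{equation}\label{cond}
K_n\to\infty\qquad\text{and}\qquad\sup_nK_n/n<\infty .
\end{equation}
More precisely, the following holds.

\noindent a) Let $d\ge1$ and $0<\tau<1/d$, and assume (\ref{cond}). If $X$ is bounded and $\EXP Y^2<\infty$, then $\|f_n-m\|_P^2\to0$ in probability. If moreover $\EXP Y^4<\infty$, then $\EXP\|f_n-m\|_P^2\to0$.

\noindent b) Let $d\ge2$ and $\tau>0$. If (\ref{cond}) fails, then $f_n$ is not universally consistent. If $\sup_nK_n/n=\infty$, there are a distribution with $X\in[-1,1]^d$, $Y=m(X)$ and $\EXP Y^2\le1$, and a sequence $n_j\to\infty$, such that $\|f_{n_j}-m\|_P^2\to\infty$ almost surely.
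\end{theorem}

\begin{remark}
The output carries no factor $K_n^{-1/2}$ and the step sizes add up to one. Therefore $K_n$ also acts as a training time, and the thresholds in this article belong to this training rule. We do not determine the threshold for $d=1$, nor whether $\EXP Y^2<\infty$ suffices for convergence of the expected error.
\end{remark}

The regression function in part b) is unbounded. For larger networks, bounded noise is enough.

\begin{theorem}\label{th2}
Let $d\ge1$ and $\tau>0$, and assume $n^\kappa\le K_n\le n^{\kappa'}$ for large $n$, where $2+2\tau<\kappa\le\kappa'$. Let $0<\gamma<\kappa-2-2\tau$. Then there are a distribution of $X$ on $[0,1]^d$ and a sequence $n_j\to\infty$ with the following property. If $Y$ is uniform on $\{-1,1\}$ and independent of $X$, so that $m=0$, then almost surely
\[
\|f_{n_j}-m\|_P^2\ge n_j^\gamma\qquad\text{for all large }j.
\]
\end{theorem}

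\begin{remark}
Theorem \ref{th2} applies to every parameter choice in Theorems 1 and 2 of Drews and Kohler (2023), because there $K_n\ge n^4$ for large $n$ and $\tau\le1/2$. With $K_n=n^{6d+r+2}$ the error of $f_n$ exceeds $n^{6d+r-2}$ infinitely often. For the same distribution, their Theorem 2 bounds the expected error of $m_n$ by $c\,n^{-1/(1+d)+\eta}$ for every $\eta>0$.
\end{remark}

\subsection{Rate of convergence for $(p,C)$-smooth regression functions}
Networks which satisfy (\ref{cond}) can converge at the optimal rate.

\begin{theorem}\label{th3}
Let $d\ge1$ and $C>0$.

\noindent a) Let $1/2\le p<(d+1)/2$, $\tau\ge1/(2p+d)$ and $K_n=\lceil n^{(d+1)/(2p+d)}\rceil$. Then for large $n$
\[
\sup_{\mathcal P(p,C)}\EXP\|f_n-m\|_P^2\le c\,n^{-\frac{2p}{2p+d}} .
\]
b) Let $p\ge1/2$ be arbitrary, $\tau=1/(2p+d)$ and $K_n=n$. Then for every $\eta>0$ and large $n$
\[
\sup_{\mathcal P(p,C)}\EXP\|f_n-m\|_P^2\le c\,n^{-\frac{2p}{2p+d}+\eta}.
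\]
\end{theorem}

\begin{remark}
Part a) allows the original value $\tau=1/(1+d)$ for every $p$ in its range. In both parts $K_n\le n$, and $\lceil n(\log n)^{4L}\rceil$ gradient steps suffice. Neither $L$ nor $r$ has to grow with $p$ or $d$. Our conditional moment assumption neither implies nor follows from the condition $\EXP e^{cY^2}<\infty$ used in the earlier papers; both cover bounded and Gaussian noise.
\end{remark}

\subsection{The smallest network which attains the optimal rate}

\begin{theorem}\label{th4}
Let $d\ge1$ and $p,C,\tau>0$, and let $\hat m_n$ be either $f_n$ or $m_n$. Along any sequence of sample sizes on which $K_n/n^{(d+1)/(2p+d)}\to0$, we have
\[
n^{\frac{2p}{2p+d}}\sup_{\mathcal P(p,C)}\EXP\|\hat m_n-m\|_P^2\to\infty .
\]
\end{theorem}

Since $(d+1)/(2p+d)>1$ exactly for $p<1/2$, Theorems \ref{th1}, \ref{th3} and \ref{th4} give the following.

\begin{corollary}
Let $d\ge2$ and $0<p<(d+1)/2$. One can choose $\tau$, $K_n$ and $t_n$, subject to (\ref{steps}), such that $f_n$ is universally consistent and attains the rate $n^{-2p/(2p+d)}$ on $\mathcal P(p,C)$ if and only if $p\ge1/2$.
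\end{corollary}

\section{Proofs}\label{se4}
From now on $n$ is sufficiently large and $K=K_n$. The predictor takes values in $\X=[-\alpha,\alpha]^d$ for a fixed $\alpha\ge1$, and for functions of $x$ the norm $\|\cdot\|_\infty$ refers to $\X$. Let $V$ be distributed like $v_1^{(0)}$. Let $\V$ be the box of subnetwork weights which are bounded by $2A$ in level $0$ and by $2B$ in the other levels. Set
\[
G=(\log n)^{2L-1},\qquad F^0=F_n(\bw^{(0)})=\|Y\|_n^2 .
\]
Regard $s_i^{(l)}$ as a function of the arguments of $\sigma$ in the first layer and of the weights in the higher levels. By the chain rule and induction on $l$, its partial derivatives of order $j$ are $O(B^{(l-1)j})$ on $\V$. Since $B^{L-1}=o(G)$, we have on $\V\times\X$, for each fixed multi-index $\beta$,
\begin{equation}\label{der}
\|\nabla_v\phi\|\le G,\quad\|\nabla_v^2\phi\|\le G^2,\quad\|\nabla_x\nabla_v\phi\|\le AG^2,\quad|\partial_x^\beta\phi|\le(AG)^{|\beta|}.
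\end{equation}
We split the network into a linear part and a remainder,
\[
f_\bw=u\cdot\psi+g_\bw,\qquad\psi(x)=\big(\phi(v_k^{(0)},x)\big)_{k=1,\dots,K},
\]
and write $g_n=g_{\bw^{(t_n)}}$. If all $v_k\in\V$, then (\ref{der}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{rem}
\|g_\bw\|_\infty\le G\|u\|\,\|\bv-\bv^{(0)}\|,\qquad\sup_{x\in\X}\|\nabla_xg_\bw(x)\|\le AG^2\|u\|\,\|\bv-\bv^{(0)}\|.
\end{equation}

\subsection{Auxiliary results for the proof of Theorem \ref{th1} a)}
Part b) of the first lemma adapts Lemma 1 of Drews and Kohler (2023). We keep the term $\|u^{(t)}-u^*\|^2$, which is discarded there. It will play the role of a ridge penalty.

\begin{lemma}\label{le1}
a) For all data and all $t\le t_n$ we have $\|u^{(t)}\|^2\le2F^0$. In particular $\|f_n\|_\infty^2\le2KF^0$.

\noindent b) If $F^0\le\log n$, then all iterates satisfy
\begin{gather}
F_n(\bw^{(t+1)})\le F_n(\bw^{(t)})-\tfrac\lambda2\|\nabla F_n(\bw^{(t)})\|^2,\label{desc}\\
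\|\bw^{(t)}-\bw^{(0)}\|\le\sqrt{2F^0},\qquad\|\bv^{(t)}-\bv^{(0)}\|\le2G\sqrt{F^0}\max_s\|u^{(s)}\|,\label{move}
\end{gather}
and for every $u^*\in\R^K$
\begin{equation}\label{basic}
\|u^{(t)}-u^*\|^2+2\lambda t\Big(F_n(\bw^{(t)})-\max_sF_n(u^*,\bv^{(s)})\Big)\le\|u^*\|^2+2\lambda F^0 .
\end{equation}
In particular $\|f_n\|_n\le2\sqrt{F^0}$.
\end{lemma}

\begin{proof}
a) Let $e_t=Y-f_{\bw^{(t)}}$. Then $u_k^{(t+1)}=u_k^{(t)}+2\lambda\langle e_t,\phi(v_k^{(t)},\cdot)\rangle_n$. Since $0\le\phi\le1$ and $\lambda K\le1/2$,
\[
\|u^{(t+1)}\|^2-\|u^{(t)}\|^2\le4\lambda\langle e_t,Y-e_t\rangle_n+4\lambda^2K\|e_t\|_n^2\le4\lambda\langle e_t,Y\rangle_n-2\lambda\|e_t\|_n^2\le2\lambda F^0 .
\]
Summation over $t$ gives the assertion.

b) On the ball of radius $\rho=2\sqrt{\log n}$ around $\bw^{(0)}$ all $v_k$ lie in $\V$. There we have $\|\nabla_\bw f_\bw\|^2\le K+G^2\rho^2$ and $\sqrt{F_n}\le2\sqrt K\rho$. The Hessian of $f_\bw$ is block diagonal, so its norm is at most $G+G^2\rho$. Hence on this ball $\|\nabla F_n\|$ and $\|\nabla^2F_n\|$ are at most $cKG^2\rho^2\le t_n$.

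Suppose $\|\bw^{(s)}-\bw^{(0)}\|\le\sqrt{2F^0}$ for $s\le t$. The steps from these points have length at most one and stay in the ball, so Taylor's formula gives (\ref{desc}) for them. Thus $\sum_{s\le t}\lambda\|\nabla F_n(\bw^{(s)})\|^2\le2F^0$, and the Cauchy--Schwarz inequality yields $\|\bw^{(t+1)}-\bw^{(0)}\|^2\le2F^0$. By induction, (\ref{desc}) and the first part of (\ref{move}) hold. The second part follows from $\|\nabla_\bv F_n\|\le2G\sqrt{F_n}\,\|u\|$.

Since $F_n$ is convex in $u$,
\[
\|u^{(s+1)}-u^*\|^2\le\|u^{(s)}-u^*\|^2-2\lambda\big(F_n(\bw^{(s)})-F_n(u^*,\bv^{(s)})\big)+\lambda^2\|\nabla F_n(\bw^{(s)})\|^2 .
\]
Summing over $s<t$ and using $F_n(\bw^{(s)})\ge F_n(\bw^{(t)})$ gives (\ref{basic}).
\end{proof}

A single subnetwork can be very steep, but on average it varies slowly. Let $\osc(v,x;h,\eta)$ be the supremum of $|\phi(v',x')-\phi(v,x)|$ over all $x'\in\X$ and $v'$ whose components differ from those of $x$ and $v$ by at most $h$ and $\eta$, respectively.

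\begin{lemma}\label{le2}
For all $x\in\X$ and $h,\eta\ge0$ we have $\EXP\osc(V,x;h,\eta)\le c\,(h+\eta/B)$.
\end{lemma}

\begin{proof}
If $b$ is uniform on $[-M,M]$ and independent of $(z,\delta)$, then
\[
\EXP\sup_{|y|\le\delta}|\sigma(z+b+y)-\sigma(z+b)|\le\EXP\{\sigma(z+b+\delta)-\sigma(z+b-\delta)\}\le\EXP\delta/M .
\]
We apply this to the bias of each neuron. In the first layer we take $M=A$ and $\delta=dAh+(d\alpha+1)\eta$. In a later layer we take $M=B$ and $\delta=B\sum_{j=1}^ro_j+(r+1)\eta$, where $o_j$ is the maximal change of neuron $j$ in the preceding layer. Induction over the layers finishes the proof.
\end{proof}

The next lemma provides good outer weights of small norm.

\begin{lemma}\label{le3}
Let $I\subseteq\{1,\dots,K\}$ with $1\le|I|\le e^B$.

\noindent a) Let $\bar m(x)=\int\nu(\xi)e^{i\xi\cdot x}d\xi$ be real-valued, where $\nu$ is continuous and vanishes for $\|\xi\|>n^\tau$. Put $\|\bar m\|_*^2=\int(1+\|\xi\|)^{d+1}|\nu(\xi)|^2d\xi$. There is a random vector $u^*\in\R^K$, depending only on $(v_k^{(0)})_{k\in I}$, with
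\[
\EXP\|u^*\|^2+\sup_{x\in\X}\EXP|u^*\cdot\psi(x)-\bar m(x)|^2\le c\,\|\bar m\|_*^2/|I| .
\]
b) If $m\in\mathcal H(p,C)$ and $2\le R\le n^\tau$, the same holds with $m$ in place of $\bar m$ and with right-hand side
\[
c\,\big(R^{-2p}+\max\{R^{d+1-2p},\log R\}/|I|\big).
\]
\end{lemma}

\begin{proof}
The \emph{first step} reduces a subnetwork to a single neuron. For $|z|\le B/2$,
\[
\frac1{2B}\int_{-B}^B\sigma(z+b)\,db=\frac1{2B}\log\frac{1+e^{z+B}}{1+e^{z-B}}=\frac12+\frac z{2B}+O(e^{-B/2}).
\]
For $1\le l<L$ let $q_l$ be the sign of $V_{1,1}^{(l)}$ if $\max_{1\le j\le r}|V_{1,j}^{(l)}|\le B/(2r)$, and zero otherwise. Integrate $q_ls_1^{(l+1)}$ first over the bias $V_{1,0}^{(l)}$ and then over the other weights of level $l$. By symmetry the constant and the terms with $j\ge2$ vanish. The result is $c_0s_1^{(l)}+O(e^{-B/2})$ with $c_0=(2r)^{-r}/(8r)$. Doing this for $l=L-1,\dots,1$, we get for $q=c_0^{1-L}\prod_lq_l$
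\begin{equation}\label{lin}
\EXP\{q\,\phi(V,x)\,|\,\omega,b\}=\sigma(\omega\cdot x+b)+O(e^{-B/2}),
\end{equation}
where $\omega\in[-A,A]^d$ and $b\in[-A,A]$ are the weights of the first neuron of the first layer.

The \emph{second step} represents $\bar m$ by such neurons. The event $\mathcal S=\{A/(4d\alpha)\le\|\omega\|\le A/(2d\alpha)\}$ has a probability $\pi_0>0$ which does not depend on $n$. On $\mathcal S$ we have $\|\omega\|\ge n^\tau$ and $|\omega\cdot x|\le A/2$ for $x\in\X$. Given $\mathcal S$, the direction $\theta=\omega/\|\omega\|$ is uniform on the unit sphere, whose surface measure we denote by $a_d$. The characteristic function $\vartheta(y)=\pi y/\sinh(\pi y)$ of the density $\sigma'$ is bounded away from zero on $[-1,1]$. On $\mathcal S$ define the real function
\[
\gamma_\omega(z)=\frac{a_d}2\int_\R\frac{\nu(s\theta)\,|s|^{d-1}}{\vartheta(s/\|\omega\|)}\,e^{isz/\|\omega\|}\,ds .
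\]
Convolution with $\sigma'$ cancels the denominator. So polar coordinates give
\[
\EXP\{(\gamma_\omega*\sigma')(\omega\cdot x)\,|\,\mathcal S\}=\bar m(x).
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\sup_z\gamma_\omega(z)^2+A\int_\R\gamma_\omega'(z)^2dz\le c\int_\R(1+s^2)|s|^{2d-2}|\nu(s\theta)|^2ds,
\]
and the mean of the right-hand side given $\mathcal S$ is at most $c\|\bar m\|_*^2$. For $|z|\le A/2$, integration by parts gives
\[
\int_{-A}^A\gamma_\omega'(-b)\,\sigma(z+b)\,db=(\gamma_\omega*\sigma')(z)-\gamma_\omega(-A)+O\big(e^{-A/2}\sup|\gamma_\omega|\big).
\]
Also $\frac4A\int_{3A/4}^A\sigma(z+b)\,db=1+O(e^{-A/4})$. In view of (\ref{lin}), the function
\[
a(V)=\pi_0^{-1}\,q\,1_{\mathcal S}\,\big(2A\gamma_\omega'(-b)+8\gamma_\omega(-A)1_{\{b\ge3A/4\}}\big)
\]
therefore satisfies
\[
\EXP a(V)^2\le c\|\bar m\|_*^2,\qquad|\EXP\{a(V)\phi(V,x)\}-\bar m(x)|\le c\|\bar m\|_*e^{-B/2}\quad(x\in\X).
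\]
Set $u_k^*=a(v_k^{(0)})/|I|$ for $k\in I$ and $u_k^*=0$ otherwise. Then a) follows from the bias--variance decomposition of the sample mean $u^*\cdot\psi(x)$.

The \emph{third step} proves b). After multiplication by a fixed smooth function which equals one on $\X$, we may assume that $m$ has compact support. Let $\chi$ be an even smooth function with values in $[0,1]$ which equals one near the origin and vanishes outside the unit ball. Let $m_R$ have Fourier transform $\hat m\,\chi(\cdot/R)$. The corresponding convolution kernel has integral one, and all its other moments vanish. Taylor's formula thus shows that $m-m_R$ is $O(R^{-p})$, uniformly and in $L_2(\R^d)$. The latter bound implies $\int_{\|\xi\|\ge R}|\hat m|^2\le cR^{-2p}$ for every $R\ge1$. Summing over dyadic shells gives $\|m_R\|_*^2\le c\max\{R^{d+1-2p},\log R\}$. Now apply a) to $m_R$.
\end{proof}

We next compare empirical and population norms. A direct use of matrix concentration would require $K=O(n/\log n)$. To reach $K=O(n)$ we treat the regions of small mass scale by scale.

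For $l\ge0$ partition $\X$ dyadically into $2^{dl}$ cubes of level $l$, and let $l_n=\lceil2\log_2\log n\rceil$. We call a measurable map $\Psi:\X\to\R^J$ \emph{$b$-regular} if $\|\Psi\|^2\le bn$ on $\X$ and
\[
\|\Psi(x)-\Psi(y)\|^2\le bn2^{-l}\quad\text{whenever $x,y$ lie in the same cube of level }l\le l_n .
\]

\begin{lemma}\label{le4}
a) Let $\Psi$ be nonrandom and $b$-regular. There is a function $Z\ge1$ of $X_1,\dots,X_n$ with $\PROB\{Z>z\}\le c\exp(-c'z^{1/4})$, where $c,c'$ depend only on $d$, such that
\[
\|\theta\cdot\Psi\|_P^2\le2\|\theta\cdot\Psi\|_n^2+bZ\|\theta\|^2\qquad\text{for all }\theta\in\R^J .
\]
b) If $K=O(n)$, there is a constant $b$ such that $\psi$ is $b$-regular with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality with intrinsic dimension (Minsker (2017); Theorem 7.7.1 in Tropp (2015)). If $W_i$ are independent centered symmetric matrices with $\lambda_{\max}(W_i)\le a$ and $\sum_i\EXP W_i^2\preceq\Lambda$, then for $y\ge\|\Lambda\|^{1/2}+a/3$
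\begin{equation}\label{bern}
\PROB\Big\{\lambda_{\max}\Big(\sum_iW_i\Big)\ge y\Big\}\le4\,\frac{\tr\Lambda}{\|\Lambda\|}\exp\Big(-\frac{y^2/2}{\|\Lambda\|+ay/3}\Big).
\end{equation}

a) By scaling we may take $b=1$. Let $\Sigma$ and $\Sigma_n$ be the population and the empirical mean of $\Psi\Psi^T$. For $z\ge1$ put $\Gamma=n^{-1/2}(\Sigma+zI)^{-1/2}\Psi$. Then $\|\Gamma\|^2\le1/z$.

Let $E_l$ be the union of the cubes $Q$ of level $l$ with $n\PROB_X(Q)\ge2^l$. Then $\X=E_0\supseteq E_1\supseteq\cdots$. If $x$ lies in such a cube and $l\le l_n$, averaging over the cube gives
\[
(\theta\cdot\Psi(x))^2\le\frac{2\|\theta\cdot\Psi\|_P^2}{\PROB_X(Q)}+2n2^{-l}\|\theta\|^2\le2n2^{-l}\,\theta^T(\Sigma+zI)\theta .
\]
Hence on $E_l$
\[
\|\Gamma\|^2\le\min\{2\cdot2^{-l},1/z\}\le b_l:=2\cdot2^{-3l/4}z^{-1/4}.
\]
The sets $O_l=E_l\setminus E_{l+1}$ $(l<l_n)$ and $O_{l_n}=E_{l_n}$ partition $\X$. We have $n\PROB_X(O_l)\le2^{(d+1)(l+1)}$ for $l<l_n$, and $n\le\exp(2^{l_n/2})$. In all cases $n\PROB_X(O_l)\le c\exp(2^{l/2})$.

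Put $\hat M_l=\sum_i(\Gamma\Gamma^T1_{O_l})(X_i)$ and $M_l=\EXP\hat M_l$. Then $M_l\preceq I$ and $\tr M_l\le n\PROB_X(O_l)$. We apply (\ref{bern}) to $M_l-\hat M_l$ with
\[
a=b_l,\qquad\Lambda=b_l(M_l+\be\be^T),\qquad y=y_l=2^{-l/16}/50 .
\]
Here $b_l\le\|\Lambda\|\le2b_l$, so the condition on $y$ holds for all $l$ once $z$ exceeds a constant. We obtain
\[
\PROB\{\lambda_{\max}(M_l-\hat M_l)\ge y_l\}\le c\exp\big(2^{l/2}-c'2^{5l/8}z^{1/4}\big).
\]
For large $z$ the sum over $l$ is at most $c\exp(-c'z^{1/4})$. Since $\sum_ly_l\le1/2$, outside these events $\Sigma-\Sigma_n\preceq(\Sigma+zI)/2$, that is, $\Sigma\preceq2\Sigma_n+zI$. Let $Z$ be the smallest $z\ge1$ for which the last inequality holds.

b) Fix a cube of level $l\le l_n$. The oscillations of the functions $\phi(v_k^{(0)},\cdot)$ on it are independent, lie in $[0,1]$, and have mean at most $c2^{-l}$ by Lemma \ref{le2}. Their sum bounds $\|\psi(x)-\psi(y)\|^2$ on the cube. By Hoeffding's inequality it exceeds its mean by $n2^{-l}$ with probability at most $\exp(-cn/(\log n)^4)$. A union bound over the $O((\log n)^{2d})$ cubes completes the proof.
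\end{proof}

The last auxiliary result controls the noise. Let $(X_i,\varepsilon_i)$ be independent, identically distributed and independent of $\bv^{(0)}$, with $\EXP\{\varepsilon_i|X_i\}=0$ and $\EXP\{\varepsilon_i^8|X_i\}\le C$. Define
\[
N=\sup_{u\ne0}\frac{\langle\varepsilon,u\cdot\psi\rangle_n^2}{\|u\cdot\psi\|_n^2+\|u\|^2},\qquad\Xi=\sup_{v\in\V}\|\langle\varepsilon,\nabla_v\phi(v,\cdot)\rangle_n\| .
\]
If all $v_k\in\V$, then
\begin{equation}\label{noise}
|\langle\varepsilon,u\cdot\psi\rangle_n|\le\sqrt N\,(\|u\cdot\psi\|_n+\|u\|),\qquad|\langle\varepsilon,g_\bw\rangle_n|\le\Xi\,\|u\|\,\|\bv-\bv^{(0)}\| .
\end{equation}

\begin{lemma}\label{le5}
We have $\|N\|_{L_4}\le cK^{d/(d+1)}/n$ and $\|\Xi^2\|_{L_4}\le cG^2(\log n)/n$. If $K\le n$, then also $\|N\|_{L_4}\le c\,n^{\tau d+\eta-1}$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Let $\Sigma_n$ be the empirical mean of $\psi\psi^T$ and $a_i=n^{-1}(\Sigma_n+I)^{-1/2}\psi(X_i)$. Then $N=\|\sum_i\varepsilon_ia_i\|^2$. Condition on $X_1,\dots,X_n$ and $\bv^{(0)}$. By the inequalities of Minkowski and Marcinkiewicz--Zygmund, applied to each coordinate, the conditional $L_4$ norm of $N$ is at most
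\[
c\sum_i\|a_i\|^2=\frac cn\tr\big(\Sigma_n(\Sigma_n+I)^{-1}\big).
\]
The matrix in the trace is bounded above by both $I$ and $\Sigma_n$. So for every subspace $\mathcal U\subseteq\R^K$ the trace is at most
\[
\dim\mathcal U+\frac1n\sum_{i=1}^n\operatorname{dist}(\psi(X_i),\mathcal U)^2 .
\]
Partition $\X$ into $\lceil K^{1/(d+1)}\rceil^d$ equal cubes, and let $\mathcal U$ be spanned by the values of $\psi$ at their centers. Given $X_i$, the squared distance is bounded by a sum of $K$ independent variables with values in $[0,1]$. By Lemma \ref{le2} this sum has mean at most $cK^{d/(d+1)}$. The $L_4$ norm of such a sum is at most $c(1+\text{mean})$, and the first bound follows.

For the last bound take cubes with side length $h$ of order $n^{-\tau-\eta/d}$. Let $\mathcal U$ be spanned by the partial derivatives of $\psi$ of order less than $k$ at their centers. By (\ref{der}) the squared distance is at most $cK(AGh)^{2k}$, which is at most one for a large fixed $k$.

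To bound $\Xi$, replace $\V$ by a $1/n$-net, whose size is polynomial in $n$. By (\ref{der}) this changes $\Xi$ by at most $G^2\|\varepsilon\|_n/n$. After symmetrization, and conditionally on the data, each coordinate at each point of the net is a Rademacher sum with sub-Gaussian parameter at most $G\|\varepsilon\|_n/\sqrt n$. The maximal inequality for sub-Gaussian variables gives $\|\Xi\|_{L_8}\le cG\sqrt{(\log n)/n}$.
\end{proof}

\subsection{Proof of Theorem \ref{th1} a)}
Let $\varepsilon_i=Y_i-m(X_i)$. Let $\Omega_n$ be the event that $F^0\le\log n$ and that $\psi$ is $b$-regular, with $b$ from Lemma \ref{le4} b). Then $\PROB(\Omega_n)\to1$ and $F^0=O_P(1)$. In the first three steps we work on $\Omega_n$.

The \emph{first step} is to show
\begin{equation}\label{s1}
F_n(\bw^{(t_n)})=\|f_n-m\|_n^2+\|\varepsilon\|_n^2+o_P(1).
\end{equation}
By the law of large numbers $\langle\varepsilon,m\rangle_n\to0$, so it suffices to treat $\langle\varepsilon,f_n\rangle_n$. For fixed $\beta$ put $\varepsilon_i'=T_\beta\varepsilon_i-\EXP\{T_\beta\varepsilon_i|X_i\}$, and define $N$ and $\Xi$ with $\varepsilon'$. By (\ref{rem}), (\ref{noise}) and Lemmas \ref{le1} and \ref{le5},
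\[
|\langle\varepsilon',f_n\rangle_n|\le\sqrt N\big(4\sqrt{F^0}+2GF^0\big)+2\Xi F^0=o_P(1).
\]
Moreover $|\langle\varepsilon-\varepsilon',f_n\rangle_n|\le2\sqrt{F^0}\,\|\varepsilon-\varepsilon'\|_n$, and $\EXP|\varepsilon_1-\varepsilon_1'|^2\to0$ as $\beta\to\infty$. This proves (\ref{s1}).

The \emph{second step} is to show
\begin{equation}\label{s2}
\|u^{(t_n)}\|+\|f_n-m\|_n=o_P(1).
\end{equation}
Let $\eta>0$. Approximate $m$ in $L_2(\PROB_X)$ by a smooth function with compact support, and cut off the Fourier transform of this function as in the proof of Lemma \ref{le3} b). This gives a fixed bounded Lipschitz function $\bar m$ with $\|\bar m-m\|_P^2\le\eta$ to which Lemma \ref{le3} a) applies. With $I=\{1,\dots,K\}$ we get $\|u^*\|^2=O_P(1/K)$ and $\|u^*\cdot\psi-\bar m\|_n=o_P(1)$. By (\ref{move}) and Lemma \ref{le2},
\[
\max_s\|g_{(u^*,\bv^{(s)})}\|_n^2\le\|u^*\|^2\,\frac1n\sum_{i,k}\osc\big(v_k^{(0)},X_i;0,2\sqrt{\log n}\big)=O_P\big(\sqrt{\log n}/B\big)=o_P(1).
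\]
Hence $\max_sF_n(u^*,\bv^{(s)})\le\|\varepsilon\|_n^2+\eta+o_P(1)$. Now (\ref{basic}) and (\ref{s1}) give
\[
\|u^{(t_n)}-u^*\|^2+2\|f_n-m\|_n^2\le2\eta+o_P(1).
\]
Since $\|u^*\|=o_P(1)$ and $\eta$ is arbitrary, (\ref{s2}) follows.

The \emph{third step} passes to the population norm. The remainder $g_n$ need not be small, so we represent it by additional features. Fix $\tau'\in(\tau,1/d)$, partition $\X$ into $J=\lceil n^{\tau'}\rceil^d$ equal cubes $C_1,\dots,C_J$, and put
\[
\Psi=\big(\psi,\ (nJ)^{1/4}1_{C_1},\dots,(nJ)^{1/4}1_{C_J}\big).
\]
As $2\sqrt{nJ}\le n2^{-l_n}$, the map $\Psi$ is $(b+1)$-regular whenever $\psi$ is $b$-regular. By (\ref{rem}), the function $g_n-\bar m$ is bounded by $cG\log n$ and has Lipschitz constant at most $cAG^2\log n$. Replace it on each cube by its value at the center. This yields $\theta\in\R^J$ with
\[
\|\theta\|^2\le c\sqrt{J/n}\,(G\log n)^2\to0,\qquad\|f_n-\bar m-(u^{(t_n)},\theta)\cdot\Psi\|_\infty\le cAG^2n^{-\tau'}\log n\to0 .
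\]
Lemma \ref{le4} a), applied conditionally on $\bv^{(0)}$, gives
\begin{equation}\label{s3}
\|f_n-\bar m\|_P\le\sqrt2\,\|f_n-\bar m\|_n+c\sqrt Z\,\big(\|u^{(t_n)}\|+o(1)\big),
\end{equation}
where the $o(1)$ term is nonrandom. Here and below we put $Z=1$ if $\psi$ is not $b$-regular. By (\ref{s2}) we conclude $\|f_n-m\|_P\le(1+\sqrt2)\sqrt\eta+o_P(1)$. This proves convergence in probability.

The \emph{fourth step} treats the expectation when $\EXP Y^4<\infty$. By (\ref{s3}) and Lemma \ref{le1}, $\|f_n-m\|_P^21_{\Omega_n}\le cZ(1+F^0)$. The right-hand side is bounded in $L_{3/2}$ and hence uniformly integrable. Outside $\Omega_n$ we use $\|f_n-m\|_P^2\le4KF^0+2\|m\|_P^2$. We have
\[
\EXP\{F^01_{\{F^0>\log n\}}\}\le4\operatorname{Var}(F^0)/\log n=o(1/n),
\]
and $\psi$ is independent of $F^0$. So the contribution of $\Omega_n^c$ tends to zero. \hfill$\Box$

\subsection{Auxiliary results for the proof of Theorem \ref{th1} b)}
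Let $\Phi(x)$ be the output of a subnetwork in which $\sigma$ is replaced by $1_{(0,\infty)}$ and all weights are independent and uniform on $[-1,1]$. Put $H(x,y)=\EXP\{\Phi(x)\Phi(y)\}$. Multiplying these weights by $A$ in level $0$ and by $B$ in the other levels gives a copy of $V$. For fixed $x$, almost surely no neuron of the threshold network has argument zero, and then $\phi(V,x)\to\Phi(x)$. By Chebyshev's inequality,
\begin{equation}\label{lim}
\psi(x)\cdot\psi(y)/K\to H(x,y)\quad\text{in probability if }K\to\infty .
\end{equation}

We work in $\mathcal B=\{x:\|x\|_1<1\}$. Let $\zeta_1(x),\dots,\zeta_r(x)$ be the signs of the arguments of the neurons in the first layer. These are independent centered processes. Integration over the bias gives
\[
\rho(x,y):=\PROB\{\zeta_1(x)\ne\zeta_1(y)\}=\tfrac12\EXP|\omega\cdot(x-y)|,\qquad\omega\text{ uniform on }[-1,1]^d .
\]
The output $\Phi(x)$ is a random function of $(\zeta_1(x),\dots,\zeta_r(x))$, and this function is independent of the first layer. Expanding it in products of the signs shows
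\begin{equation}\label{walsh}
H(x,y)=\sum_{j=0}^ra_j\,(1-2\rho(x,y))^j\qquad\text{with }a_j\ge0 .
\end{equation}
Here $a_1>0$. Indeed, $\Phi=(1+\zeta_1)/2$ if the weights of every level $l\ge1$ satisfy $v_{1,1}^{(l)}>3/4$, $\sum_{j\ge2}|v_{1,j}^{(l)}|<1/4$ and $-1/2<v_{1,0}^{(l)}<-1/4$, and this event has positive probability.

Every term in (\ref{walsh}) is a positive semidefinite kernel, and the term $j=1$ is strictly positive definite. To see this, suppose that a finite sum $\sum_xc_x\zeta_1(x)$ vanishes almost surely. For almost every $\omega$ it is a step function of the bias with jumps $2c_x$ at distinct points of $(-1,1)$, so all $c_x$ vanish.

Thus for finite $S\subset\mathcal B$ and $z\in\mathcal B$ there is a unique vector $\ell(z,S)=(\ell_x)_{x\in S}$ with
\begin{equation}\label{krig}
H(z,y)=\sum_{x\in S}\ell_xH(x,y)\qquad(y\in S).
\end{equation}
In other words, $\sum_x\ell_x\Phi(x)$ is the orthogonal projection of $\Phi(z)$ onto the span of $\{\Phi(x):x\in S\}$. An over-parametrized network predicts with these weights, even if some points are observed only once.

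\begin{lemma}\label{le6}
Fix $S$ and $z$, let $\ell=\ell(z,S)$, and let $n\to\infty$ along a sequence with $K_n/n\to\infty$. There are functions $\eta_n\in[0,\infty]$ of $\bv^{(0)}$ with $\eta_n=o_P(1)$ and the following property. If $\{X_1,\dots,X_n\}=S$, $Y_i=m(X_i)$ and $0<F^0\le\log n$, then
\[
\Big|f_n(z)-\sum_{x\in S}\ell_xm(x)\Big|\le\eta_n\sqrt{nF^0}.
\]
\end{lemma}

\begin{proof}
Let $p_x\ge1/n$ be the relative frequency of $x\in S$. Put $e_t=m-f_{\bw^{(t)}}$, $F^t=F_n(\bw^{(t)})$ and $y_t=(\sum_xp_x^2e_t(x)^2)^{1/2}$. Then $y_t^2\ge F^t/n$.

For $\bw$ in the convex hull of the iterates, (\ref{der}) and (\ref{move}) give $\|\nabla_\bw f_\bw(x)-(\psi(x),0)\|\le G\sqrt{2\log n}=o(\sqrt K)$. By (\ref{lim}) there are functions $\eta_n'=o_P(1)$ of $\bv^{(0)}$ such that, for all $\bw,\bw'$ in this hull,
\begin{equation}\label{ntk}
|\nabla_\bw f_\bw(x)\cdot\nabla_\bw f_{\bw'}(x')/K-H(x,x')|\le\eta_n'\qquad(x,x'\in S\cup\{z\}).
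\end{equation}
Let $\mu>0$ be the smallest eigenvalue of $H$ on $S$. If $|S|\eta_n'>\mu/2$ we put $\eta_n=\infty$. Otherwise $\|\nabla F_n(\bw^{(t)})\|^2\ge2\mu Ky_t^2$, and (\ref{desc}) gives $F^t-F^{t+1}\ge\lambda\mu Ky_t^2$. This has two consequences:
\[
F^{t_n}\le e^{-\mu K/n}F^0\qquad\text{and}\qquad\sqrt{F^t}-\sqrt{F^{t+1}}\ge\frac{\lambda\mu Ky_t}{2\sqrt n}.
\]
The second one implies $\lambda K\sum_ty_t\le2\sqrt{nF^0}/\mu$.

Let $\Lambda(f)=f(z)-\sum_x\ell_xf(x)$. We have $\bw^{(t+1)}-\bw^{(t)}=2\lambda\sum_xp_xe_t(x)\nabla_\bw f_{\bw^{(t)}}(x)$, and by (\ref{krig}) $\Lambda$ annihilates $H(\cdot,x)$ for $x\in S$. The mean value theorem and (\ref{ntk}) therefore give
\[
|\Lambda(f_{\bw^{(t+1)}})-\Lambda(f_{\bw^{(t)}})|\le c\,\eta_n'\lambda Ky_t .
\]
Since $f_{\bw^{(0)}}=0$, summation yields $|\Lambda(f_n)|\le c\,\eta_n'\sqrt{nF^0}$. Finally $|f_n(x)-m(x)|^2\le nF^{t_n}$ on $S$. So we can take $\eta_n=c(\eta_n'+e^{-\mu K/(2n)})$.
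\end{proof}

We now show that the weights $\ell_x$ can be large. Identify $\R^2$ with the plane of the first two coordinates of $\R^d$. For $x\in\R^2$ let $\bar x=(-x^{(1)},x^{(2)})$, and call a set symmetric if it is invariant under this reflection.

\begin{lemma}\label{le7}
Let $S\subset\mathcal B\cap\R^2$ be finite and symmetric. There are $z\in(\mathcal B\cap\R^2)\setminus S$ and $c>0$ with the following property. For every $M\ge2$ there is a symmetric set $S'\subset\mathcal B\cap\R^2$ of $2M$ points, disjoint from $S\cup\{z,\bar z\}$, such that $\ell=\ell(z,S\cup S')$ satisfies
\[
\sum_{x\in S'}\ell_x^2\ge c\,\frac M{(\log M)^2}.
\]
\end{lemma}

\begin{proof}
Let $\eta\in(0,1/2)$ be smaller than $\|x\|_1$ for all nonzero $x\in S$; a further upper bound depending only on $S$ is imposed below. Put
\[
z=(\eta,0),\quad\delta=\frac\eta{2M},\quad x_i=(\delta,i\delta),\quad S'=\{x_i,\bar x_i:i=1,\dots,M\}.
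\]
In this proof inner products and norms are those of $L_2(\PROB)$. Let $\Pi$ and $\Pi'$ be the projections onto the spans of the $\Phi(x)$ with $x\in S$ and with $x\in S\cup S'$. Define
\[
\Phi_o(x)=\Phi(x)-\Phi(\bar x),\qquad\Upsilon=\Phi_o(z)-\Pi\Phi_o(z).
\]
Then $|\Phi_o(x)|\le1$ and $\EXP|\Phi_o(x)|\le r\rho(x,\bar x)\le r|x^{(1)}|$. Because $H(\bar x,\bar y)=H(x,y)$, we have $\Pi'\Phi_o(z)=\sum_{x\in S\cup S'}\ell_x\Phi_o(x)$. As $\Upsilon$ is orthogonal to $\Phi(x)$ for $x\in S$, it follows that
\begin{equation}\label{gain}
\|\Pi'\Upsilon\|^2=\langle\Upsilon,\Pi'\Phi_o(z)\rangle=\sum_{x\in S'}\ell_x\langle\Upsilon,\Phi_o(x)\rangle .
\end{equation}

The \emph{first step} is to show that for small $\eta$
\begin{equation}\label{corr}
a_1\delta\le\langle\Upsilon,\Phi_o(x_i)\rangle\le2r\delta\qquad(i=1,\dots,M).
\end{equation}
For $0\le y\le s$ we have $\EXP|\omega^{(1)}s+\omega^{(2)}y|=s/2+y^2/(6s)$, whose derivative in $s$ is at least $1/3$. Since $i\delta\le\eta-\delta$, this gives $\rho(z,\bar x_i)-\rho(z,x_i)\ge\delta/3$. Both values of $\rho$ are below $1/2$, so (\ref{walsh}) yields
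\[
\langle\Phi_o(z),\Phi_o(x_i)\rangle=2\big(H(z,x_i)-H(z,\bar x_i)\big)\ge4a_1\delta/3 .
\]
Next, $|\langle\Phi_o(z),\Phi(x)\rangle|\le r\eta$ for $x\in S$. Hence the coefficients of $\Pi\Phi_o(z)$ are $O(\eta)$, and $|\Pi\Phi_o(z)|\le c_S\eta$ pointwise, where $c_S$ does not depend on $\eta$ or $M$. Fix $\eta$ with $c_S\eta\le\min\{1,a_1/(3r)\}$. Then $|\langle\Pi\Phi_o(z),\Phi_o(x_i)\rangle|\le a_1\delta/3$ and $|\Upsilon|\le2$. This proves (\ref{corr}).

The \emph{second step} bounds the norm of $D=\sum_i\Phi_o(x_i)$. A neuron with weights $(\omega,b)$ separates $x_i$ from $\bar x_i$ only if $|\omega^{(2)}i\delta+b|\le\delta$, which has probability at most $\delta$. If it also separates $x_j$ from $\bar x_j$ for $j\ne i$, then $|\omega^{(2)}|\le2/|i-j|$. So it separates both pairs with probability at most $2\delta/|i-j|$. The product $\Phi_o(x_i)\Phi_o(x_j)$ vanishes unless both pairs are separated, by one neuron or by two different ones. As $M\delta\le1$,
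\[
\|D\|^2\le Mr\delta+\sum_{i\ne j}\Big(\frac{2r\delta}{|i-j|}+r^2\delta^2\Big)\le c\log M .
\]

The \emph{third step} combines these bounds. Since $\Pi'D=D$, (\ref{gain}) and (\ref{corr}) give
\[
\frac{(a_1M\delta)^2}{c\log M}\le\frac{\langle\Upsilon,D\rangle^2}{\|D\|^2}\le\|\Pi'\Upsilon\|^2\le2r\delta\sqrt{2M}\Big(\sum_{x\in S'}\ell_x^2\Big)^{1/2}.
\]
The assertion follows because $M\delta=\eta/2$ does not depend on $M$.
\end{proof}

\subsection{Proof of Theorem \ref{th1} b)}\label{ss:nec}
The \emph{first step} treats the case that $K_n\le K^*$ for infinitely many $n$. Let $X\in\{0,\be\}$ with $\PROB\{X=0\}=1/(16K^*)$, and let $Y=1_{\{X=0\}}$. Along these $n$, with probability tending to one, Lemma \ref{le1} a) gives $f_n(0)^2\le2K^*F^0\le1/4$. Then the error is at least $1/(64K^*)$.

The \emph{second step} describes a scheme for building a discrete distribution in stages. Start with $S_0=\{0\}$ and $n_0=2$. In stage $j\ge1$, enlarge $S_{j-1}$ to a finite set $S_j$, give the new points positive masses of total at most $2^{-j}/n_{j-1}$, and choose $n_j>n_{j-1}$. At the end the origin receives the remaining mass, which is at least $1/2$. Whatever is done in later stages, a sample of size $n_j$ leaves $S_j$ with probability at most $2^{-j}$. If $n_j$ is large enough, it contains every point of $S_{j-1}$ with probability at least $1-2^{-j}$.

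The \emph{third step} applies this scheme when $\sup_nK_n/n=\infty$. Put $m(0)=0$ and $Y=m(X)$. In stage $j$ apply Lemma \ref{le7} to $S_{j-1}$, with $M$ so large that
\[
\Theta^2:=\sum_{x\in S'}\ell_x^2\ge4\cdot8^j\nu,\qquad\text{where }\nu=\log(2^j|S'|).
\]
Let $S_j=S_{j-1}\cup S'\cup\{z,\bar z\}$, which is again symmetric. With $n=n_j$ still to be chosen, define
\begin{align*}
\PROB_X(\{x\})&=\nu/n,&m(x)&=\big(2^{-j}n/\nu\big)^{1/2}\ell_x/\Theta&&(x\in S'),\\
\PROB_X(\{x\})&=2^{-j}/n,&m(x)&=0&&(x\in\{z,\bar z\}).
\end{align*}
These masses are admissible for large $n$. Stage $j$ contributes $2^{-j}$ to $\EXP Y^2$, so $\EXP Y^2=1$.

Some point of $S'$ is unobserved with probability at most $|S'|e^{-\nu}=2^{-j}$. One of $z,\bar z$ is observed with probability at most $2\cdot2^{-j}$. By Markov's inequality $\PROB\{F^0>2^j\}\le2^{-j}$. Outside these events and those of the second step, the observed points are exactly $S_{j-1}\cup S'$. If $2^j\le\log n$, Lemma \ref{le6} then gives
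\[
\frac{f_n(z)}{\sqrt n}\ge\big(2^{-j}/\nu\big)^{1/2}\Theta-\frac1{\sqrt n}\Big|\sum_{x\in S_{j-1}}\ell_xm(x)\Big|-2^{j/2}\eta_n .
\]
The first term is at least $2\cdot2^j$. Choose $n_j$ so far out in a sequence with $K_n/n\to\infty$ that the other two terms add up to at most $2^j$ with probability at least $1-2^{-j}$. Then
\[
\|f_{n_j}-m\|_P^2\ge2^{-j}f_{n_j}(z)^2/n_j\ge2^j
\]
with probability at least $1-7\cdot2^{-j}$. The Borel--Cantelli lemma completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
Choose $\eta>0$ with $\kappa-2-2\tau-4\eta>\gamma$, and put
\[
\delta=n^{-(\kappa-1)/2+\eta},\qquad h=n^{-\tau-\eta},
\]
so that $\delta=o(h)$. Fix $k\ge2$ with $\sqrt{2K}(AGh)^k\le1$ for large $n$.

We use the scheme of Subsection \ref{ss:nec}. In stage $j$ choose $z\in(0,1)^d\setminus S_{j-1}$. With $n=n_j$, give mass $(\log n)/n$ to each of $z$ and $z'=z+\delta\be$, and mass $1/(n\log n)$ to each of $z+h\be,\dots,z+kh\be$. We consider samples contained in $S_j$. All exceptional probabilities below tend to zero as $n_j\to\infty$, uniformly in the later stages.

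With probability tending to one, the observed points are exactly $S=S_{j-1}\cup\{z,z'\}$. Let $\bar y(x)$ be the mean of the responses observed at $x\in S$. Each of $z,z'$ is observed $(1+o_P(1))\log n$ times. By the central limit theorem, $|\bar y(z')-\bar y(z)|\ge2/\log n$ with probability tending to one.

The \emph{first step} is to show that the network fits these means. For $x\in S_{j-1}\cup\{z\}$ fix smooth functions $\chi_x$ with disjoint compact supports such that $\chi_x=1$ near $x$. Put $\chi_*(x)=(x^{(1)}-z^{(1)})\chi_z(x)$. For large $n$ the function
\[
\sum_{x\in S_{j-1}\cup\{z\}}\bar y(x)\,\chi_x+\frac{\bar y(z')-\bar y(z)}\delta\,\chi_*
\]
equals $\bar y$ on $S$, and its coefficients are bounded by $2/\delta$. Apply Lemma \ref{le3} b) to each of the fixed functions $\chi_x,\chi_*$, with $I=\{1,\dots,K\}$, $R=n^\tau$ and $p$ large. The corresponding linear combination $u^*$ satisfies
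\[
\|u^*\|^2+\max_{x\in S}|u^*\cdot\psi(x)-\bar y(x)|^2=O_P(\delta^{-2}n^{-\kappa}\log n)=O_P(n^{-1-2\eta}\log n).
\]
Now $F^0=1$, and $F_n(\bw)-\|f_\bw-\bar y\|_n^2$ does not depend on $\bw$. Hence (\ref{rem}), (\ref{move}) and (\ref{basic}) give $\|f_n-\bar y\|_n^2=O_P(G^2n^{-1-2\eta}\log n)$. Every point of $S$ has relative frequency at least $1/n$. Thus, with probability tending to one,
\begin{equation}\label{slope}
|f_n(z')-f_n(z)|\ge1/\log n .
\end{equation}

The \emph{second step} is to show that the network is then large at an unobserved point. Let $\varphi(s)=f_n(z+sh\be)$ for $0\le s\le k$. By (\ref{der}) and Lemma \ref{le1}, $|\varphi^{(k)}|\le\sqrt{2K}(AGh)^k\le1$. Compare $\varphi$ with its Taylor polynomial of degree $k-1$. Since all norms on such polynomials are equivalent,
\[
\sup_{[0,k]}|\varphi'|\le c\Big(1+\max_{i=1,\dots,k}|\varphi(i)|\Big).
\]
By (\ref{slope}) the left-hand side is at least $h/(\delta\log n)$, which tends to infinity. Therefore
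\[
\|f_n\|_P^2\ge\frac{c\,h^2}{\delta^2\,n(\log n)^3}=\frac{c\,n^{\kappa-2-2\tau-4\eta}}{(\log n)^3}\ge n^\gamma .
\]
Choose $n_j$ so large that this holds with probability at least $1-2\cdot2^{-j}$, and apply the Borel--Cantelli lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Let $\mathcal R_n$ be the power of $n$ in the assertion. In part b) we may assume that $\eta$ is so small that its exponent is negative. In both parts $K\le n$ and $1/K\le\mathcal R_n$. Let $\varepsilon_i=Y_i-m(X_i)$, and let $\Omega_n$ be as in the proof of Theorem \ref{th1} a). Let $u^*$ attain the minimum in
\[
\Delta^*=\min_u\big\{\|u\cdot\psi-m\|_n^2+\|u\cdot\psi-m\|_P^2+\|u\|^2\big\},
\]
and put $\Delta=\Delta^*+N+\Xi^2+1/K$.

The \emph{first step} is to show
\begin{equation}\label{r1}
\|\Delta\|_{L_4}\le c\,\mathcal R_n .
\end{equation}
For $N$ and $\Xi^2$ this follows from Lemma \ref{le5}. Apply Lemma \ref{le3} b) with $R=n^{1/(2p+d)}$ to four disjoint index sets of size $\lfloor K/4\rfloor$, and note that $K\ge R^{d+1}$. Given $X_1,\dots,X_n$, we obtain four independent upper bounds for $\Delta^*$, each with mean at most $c\mathcal R_n$. Their product bounds $(\Delta^*)^4$, and (\ref{r1}) follows.

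The \emph{second step} is to show that on $\Omega_n$
\begin{equation}\label{r2}
\|u^{(t_n)}\|+\|f_n-m\|_n+\|g_n\|_\infty\le c\,\big(\sqrt\Delta+G^5\Delta\big).
\end{equation}
Put
\[
E_t=\|f_{\bw^{(t)}}-m\|_n,\quad U=\max_t\|u^{(t)}\|,\quad D=\max_t\|\bv^{(t)}-\bv^{(0)}\|,\quad M=\sqrt\Delta\,(1+GD).
\]
Let $\bw^*=(u^*,\bv^{(s)})$ for any $s$. Expanding the squares gives
\[
F_n(\bw^{(t)})-F_n(\bw^*)=E_t^2-\|f_{\bw^*}-m\|_n^2-2\langle\varepsilon,(u^{(t)}-u^*)\cdot\psi\rangle_n-2\langle\varepsilon,g_{\bw^{(t)}}-g_{\bw^*}\rangle_n .
\]
By (\ref{rem}) and (\ref{noise}) we have $\|f_{\bw^*}-m\|_n\le M$ and
\begin{align*}
|\langle\varepsilon,(u^{(t)}-u^*)\cdot\psi\rangle_n|&\le\sqrt\Delta\,\big(E_t+GDU+U+2\sqrt\Delta\big),\\
|\langle\varepsilon,g_{\bw^{(t)}}-g_{\bw^*}\rangle_n|&\le\sqrt\Delta\,D\,\big(U+\sqrt\Delta\big).
\end{align*}
Hence $F_n(\bw^{(t)})-F_n(\bw^*)\ge E_t^2/2-9M^2-4MU$. Since $\lambda F^0\le1/K\le\Delta$, inequality (\ref{basic}) yields
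\[
\|u^{(t)}\|^2+\lambda tE_t^2\le c\,(M^2+MU)\qquad(t\le t_n).
\]
Taking the maximum over $t$ gives $U\le cM$, and then $E_{t_n}\le cM$.

We now use the two parts of (\ref{move}) in turn. The first gives $D\le\sqrt{2\log n}$, so $U\le cG\sqrt{\Delta\log n}$. The second then gives $D\le cG^2\sqrt\Delta\log n$. Inserting these bounds into $M$ and into $\|g_n\|_\infty\le GUD$ proves (\ref{r2}).

The \emph{third step} bounds the expected error. Write
\[
f_n-m=(u^{(t_n)}-u^*)\cdot\psi+(u^*\cdot\psi-m)+g_n ,
\]
and apply Lemma \ref{le4} a) with $\Psi=\psi$ to the first term, conditionally on $\bv^{(0)}$. Together with (\ref{r2}) this gives $\|f_n-m\|_P^2\le cZ(\Delta+G^{10}\Delta^2)$ on $\Omega_n$. By (\ref{r1}) and the Cauchy--Schwarz inequality,
\[
\EXP\{\|f_n-m\|_P^21_{\Omega_n}\}\le c\,(\mathcal R_n+G^{10}\mathcal R_n^2)\le c\,\mathcal R_n .
\]
Outside $\Omega_n$ the error is at most $4KF^0+2C^2$. Since $\EXP Y^8\le c$,
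\[
\EXP\{F^01_{\{F^0>\log n\}}\}\le c\,\EXP|F^0-\EXP Y^2|^4\le c\,n^{-2}.
\]
With Lemma \ref{le4} b), the contribution of $\Omega_n^c$ is at most $c/n$. All constants are uniform over $\mathcal P(p,C)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}
Fix $M\ge1$ and put $h=Mn^{-1/(2p+d)}$. Along the given sequence $Kh^{d+1}\to0$. Let $x_1,\dots,x_J$ be the points of $(2h\mathbb Z)^d\cap[0,1/2]^d$, so that $J$ is of order $h^{-d}$, and put $x_j'=x_j+h\be$. Let $X$ be uniform on these $2J$ points.

Let $\chi$ be a smooth function with $\chi(0)=1$ which is supported in the ball of radius $1/2$. For independent uniform signs $\zeta_j$ define
\[
m(x)=\gamma\sum_{j=1}^J\zeta_j\Big(\chi\Big(\frac{x-x_j}h\Big)-\chi\Big(\frac{x-x_j'}h\Big)\Big),\qquad\gamma=c_2h^p .
\]
For a small $c_2>0$ which does not depend on $M$, we have $m\in\mathcal H(p,C)$. Let $Y=m(X)$. Then the distribution belongs to $\mathcal P(p,C)$, and $F^0=\|m\|_P^2=\gamma^2$.

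Averaging over the signs and using Lemma \ref{le2}, we get
\[
\EXP\|\langle\psi,m\rangle_P\|^2=\frac{\gamma^2}{4J^2}\sum_{j=1}^J\EXP\|\psi(x_j)-\psi(x_j')\|^2\le c\,\gamma^2Kh^{d+1}=o(\gamma^2).
\]
By Lemma \ref{le1} and (\ref{rem}), $\|u^{(t_n)}\|\le\sqrt2\gamma$ and $\|g_n\|_\infty\le2G\gamma^2=o(\gamma)$. Therefore $\langle f_n,m\rangle_P=o_P(\gamma^2)$.

The same is true after truncation. Indeed, $n/J$ grows like a power of $n$, so with probability tending to one every point is observed at least $n/(4J)$ times. Then $\|f_n\|_P^2\le2\|f_n\|_n^2\le8\gamma^2$. Since $|f_n-m_n|\le f_n^2/\beta_n$, this gives $|\langle f_n-m_n,m\rangle_P|\le8\gamma^3/\beta_n=o(\gamma^2)$.

In both cases
\[
\|\hat m_n-m\|_P^2\ge\gamma^2-2\langle\hat m_n,m\rangle_P\ge\gamma^2/2
\]
with probability tending to one. So for large $n$ some choice of the signs gives an expected error of at least $\gamma^2/4=c_2^2M^{2p}n^{-2p/(2p+d)}/4$. Since $M$ was arbitrary, the assertion follows. \hfill$\Box$

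\end{document}
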